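\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\f{{\mathfrak f}}
\def\g{{\mathsf g}}
\def\F{{\mathcal F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}
\frenchspacing

\title[Damping by a bounded load]
{Damping by a bounded load \\ for a nontrapping three-dimensional medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimum-time damping of a nontrapping three-dimensional medium, homogeneous outside a ball, by a bounded load applied outside this ball.
The initial states are supported in a fixed larger ball and belong to $C^{1+s}\times C^s$, $0<s<1$.
If the metric of the medium is not flat, then for $s<1/4$ a generic state cannot be stopped by any bounded load in any time.
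For $s>1/4$ every state can be stopped, and the worst-case time for states of large norm $R$ is $R^{1/(1+s)+o(1)}$.
No bounded linear control law stops all the states for any $s<1$.
The construction of the control uses the critical local smoothing estimate from a 2026 preprint of OpenAI. The lower bounds do not depend on it.

\medskip\noindent
\textsc{Keywords} reachable sets, bounded control, wave equation, Nikodym maximal function

\medskip\noindent
\textsc{MSC 2020:} 93B03, 93B05, 35L05, 42B37.
\end{abstract}

\maketitle

\section{Introduction}

Two questions come first in the damping of an oscillating system by a bounded force: which states can be stopped, and how long this takes.
For the closed homogeneous string with a point load both were answered by Ovseevich and Fedorov~\cite{OF,FO}, see also~\cite{LO}.
An even state can be stopped exactly when its slope and velocity are bounded, and the time grows linearly with its size.
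These answers rest on the transport of the uniform norm along characteristics, which fails in higher dimensions because waves focus.
The usual constructions of bounded controls therefore require extra smoothness~\cite{Ch,PZ}.
In three dimensions the Sobolev embedding needs more than $3/2$ derivatives of the velocity in $L^2$.
Russell's method~\cite{Ru}, combined with the sharp fixed-time estimates~\cite{SSS}, needs more than one derivative in the H\"older scale.

The present work treats both questions for a nontrapping medium in $\R^3$ which is homogeneous outside a ball and is loaded outside this ball.
The main result is that, for states supported in a fixed larger ball, \emph{the critical H\"older exponent of the slope and velocity is exactly $1/4$ whenever the metric of the medium is not flat}, however weak the inhomogeneity.
For $1/4<s<1$ the worst-case damping time for states of large norm $R$ in $C^{1+s}\times C^s$ is $R^{1/(1+s)+o(1)}$, and no bounded linear control law exists.
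The upper bounds use the local smoothing estimate~\eqref{LS}, taken from the recent preprint~\cite{OAI}. Every statement that depends on it is marked.

The obstruction is a family of rays which fills an open set inside the inhomogeneity and leaves it within a single plane.
This kind of compression goes back to Bourgain~\cite{Bo} and to the special metrics of Minicozzi and Sogge~\cite{MS}. We show that it occurs in every non-flat medium of our class.
To construct the control, we start from Russell's load, which is unbounded, and change its Fourier transform away from the light cone.
The key step is a weighted inequality for waves which are known only to be integrable.
It combines an estimate of Carbery, Iliopoulou and Wang~\cite{CIW}, the iteration of Rubio de Francia~\cite{RdF}, and the passage from the paraboloid to the cone used in~\cite{BD}.
The geometric estimate follows the Fourier method of~\cite{MSS,GWZ}.
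Bounded solutions which cannot be chosen linearly were found for the divergence equation by Bourgain and Brezis~\cite{BB}.

\section{Problem statement}\label{statement}

We consider the control system
\begin{equation}\label{wave}
	\frac{\partial^2 f}{\partial t^2}=\Delta_\g f+u,\qquad |u|\leq1,\qquad u(x,t)=0\ \mbox{ for } x\notin\omega=\{|x|>1\}.
\end{equation}
Here $\g$ is a smooth Riemannian metric on $\R^3$, and $\Delta_\g$ is its Laplace--Beltrami operator.
Throughout the paper $\g$ is \emph{Euclidean in $\omega$} and \emph{nontrapping}: every geodesic leaves the closed unit ball.
The metric is called flat if its curvature vanishes identically.

For $0<s<1$ the phase space $X_s$ consists of the real pairs $\f=(f_0,f_1)\in C^{1+s}\times C^s$ supported in $|x|\leq2$. Its norm is $\|\f\|_s$.
A \emph{load} is a function $u$ vanishing outside $\omega$.
It \emph{stops} $\f$ at time $T$ if the solution with Cauchy data $\f$ satisfies $f(T)=f_t(T)=0$.
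Let $T(\f)\leq\infty$ be the infimum of such times under the constraint $|u|\leq1$. Our goal is to find the growth of
\[
	T_s(R)=\sup\{T(\f):\ \f\in X_s,\ \|\f\|_s\leq R\}.
\]

We write $X\lesssim Y$ for $X\leq CY$, and $\langle x\rangle=1+|x|$.
The exponents $M$ and $\eps>0$ are arbitrary, and constants may depend on them.
A quantity is \emph{negligible} if it is $O(\lambda^{-M})$ for every $M$, where $\lambda$ is a large frequency.
The \emph{spectrum} of a function is the support of its Fourier transform.
The variables dual to $z=(x,t)$ are $(\xi,\tau)$.
When a unit vector $e$ is given, $x_\perp$ denotes the component of $x$ orthogonal to $e$.

Let $U(t)=e^{-it|D|}$ be the Euclidean half-wave group.
For $\psi\in C_c^\infty(\R^3\setminus0)$ and $t\geq0$, the kernel $k_t$ of $U(t)\psi(D/\lambda)$ obeys the stationary phase bound
\begin{equation}\label{kernel}
	|k_t(x)|\lesssim\lambda^3\langle\lambda t\rangle^{-1}\langle\lambda(|x|-t)\rangle^{-M}.
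\end{equation}
The local smoothing theorem of~\cite{OAI} states that for Schwartz functions $h$
\begin{equation}\label{LS}
	\|U(t)h\|_{L^3(\R^3\times[1,2])}\leq C_\eps\|(1-\Delta)^{\eps/2}h\|_{L^3(\R^3)}.
\end{equation}
It enters only through Lemma~\ref{maximal}.

\section{Reachable sets}

Let $D(T)$ be the set of states which can be stopped at time $T$ with $|u|\leq1$, that is, the reachable set in backward time.
Let $v$ be a smooth solution of $v_{tt}=\Delta_\g v$, rapidly decreasing in $x$.
If a bounded load $u$ stops $\f$ at time $T$, then Green's formula gives
\begin{equation}\label{green}
	\langle\f,v\rangle:=\int(f_1v-f_0v_t)\big|_{t=0}\,d\mathrm{vol}_\g=-\int_0^T\!\!\int_\omega uv\,dx\,dt.
\end{equation}
Thus the support function of $D(T)$ is
\[
	H_T(v)=\int_0^T\!\!\int_\omega|v|\,dx\,dt.
\]
We obtain lower bounds from waves for which $H_T(v)$ is small.

\begin{lemma}\label{sheet}
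	If $\g$ is not flat, there are a plane $\mathcal P$ and a nonempty open set $\mathcal O\subset\{|x|<1\}$ with the following property.
	From every point of $\mathcal O$ there issues a geodesic ray whose part in $\omega$ lies in $\mathcal P$.
\end{lemma}

\begin{proof}
By Schur's lemma there is a point with two tangent planes of different sectional curvature. Otherwise the curvature would be constant, hence zero.
These planes share a line. Let $\gamma$ be a unit-speed geodesic tangent to it.
In a parallel frame of $\dot\gamma^\perp$ the Jacobi equation is $J''+\mathcal R(t)J=0$.
The $2\times2$ matrix $\mathcal R(t)$ is not scalar on some interval $I$, and $\gamma(I)$ lies in the open unit ball.

For large $t$ the geodesic is straight.
Let $J_0,J_1$ be the matrix solutions equal there to $\mathrm{Id}$ and $t\,\mathrm{Id}$.
The zeros of $\det J_0$ are focal points of a plane orthogonal to $\gamma$, so they are isolated. We may assume that $J_0$ is invertible on $I$.

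Suppose that $J_0(t)n$ and $J_1(t)n$ are collinear for all $t\in I$, $n\in\R^2$.
Then $J_1=bJ_0$ on $I$ with a scalar function $b$, and the equation gives $b''J_0+2b'J_0'=0$.
We have $b'\neq0$, because $b'(t_*)=0$ would imply $J_1\equiv b(t_*)J_0$ on the whole line.
Hence $J_0'=cJ_0$ with a scalar function $c$, and $\mathcal R=-(c'+c^2)\mathrm{Id}$ on $I$, a contradiction.

So $J_0(t_*)n$ and $J_1(t_*)n$ are independent for some $t_*\in I$ and some $n$.
Let $\mathcal P$ be the plane spanned by the outgoing half-line of $\gamma$ and by $n$.
The nearby half-lines in $\mathcal P$, continued backwards, form a two-parameter family of geodesics with Jacobi fields $J_0n$, $J_1n$.
By the inverse function theorem they cover a neighbourhood of $\gamma(t_*)$.
Finally, a geodesic which has left the unit ball never returns to it.
\end{proof}

\begin{theorem}\label{negative}
	Suppose that $\g$ is not flat and $0<s<1/4$.
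	Then the states which can be stopped by a bounded load, with any bound and at any time, form a meagre subset of $X_s$.
\end{theorem}

\begin{proof}
These states form the union of the sets $X_s\cap nD(n)$, $n\geq1$.
Each set is convex, symmetric, and closed by the weak-$*$ compactness of balls in $L^\infty$.
If one of them has an interior point, then
\begin{equation}\label{observ}
	|\langle\f,v\rangle|\lesssim\|\f\|_sH_n(v)
\end{equation}
for all $\f$ and $v$, including complex ones.

Take $\sim\lambda^{3/2}$ points $x_j$ of the lattice $\lambda^{-1/2}\Z^3$ in a closed ball inside $\mathcal O$.
Let $\gamma_j$ be their rays from Lemma~\ref{sheet}, with initial covectors $\xi_j$.
Gaussian beams of sufficiently high order~\cite{Ra} give smooth solutions $v_j$, supported for $0\leq t\leq n$ in a fixed ball, such that
\[
	v_j(x,0)=\exp\left(i\lambda\xi_j\cdot(x-x_j)-\lambda|x-x_j|^2\right)\ \mbox{ near }x_j,
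	\qquad
	|v_j|\lesssim e^{-c\lambda|x-\gamma_j(t)|^2}+\lambda^{-10}.
\]
Let $\chi_0\geq0$ be a nonzero smooth function supported in $|x|<1/2$. With independent random signs $\epsilon_j$ put
\[
	v=\sum\epsilon_jv_j,\qquad f_0=0,\qquad f_1=\sum\epsilon_j\chi_0(\lambda^{1/2}(x-x_j))e^{-i\lambda\xi_j\cdot(x-x_j)}.
\]
Then $\|\f\|_s\lesssim\lambda^s$, $\mathbb E\langle\f,v\rangle\gtrsim1$, and $\mathbb E\|v(t)\|_2^2\lesssim1$.
In $\omega$ we have $v=O(\lambda^{-8})$ outside the $\lambda^{-1/2+2\eps}$-neighbourhood of $\mathcal P\cup\partial\omega$.
By the Cauchy--Schwarz inequality $\mathbb EH_n(v)\lesssim\lambda^{-1/4+\eps}$.
Now \eqref{observ} gives $1\lesssim\lambda^{s-1/4+\eps}$, which is false for small $\eps$.
\end{proof}

\begin{theorem}\label{lower}
	Let $0<s<1$. Then $T_s(R)\gtrsim R^{1/(1+s)}$ for large $R$.
	Moreover, for no $T$ is there a bounded linear operator $L\colon X_s\to L^\infty(\omega\times(0,T))$ such that $L\f$ stops $\f$ at time $T$ for all $\f$.
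\end{theorem}

\begin{proof}
Put $e=(1,0,0)$ and $B'=\{|x-\frac32e|\leq\frac14\}$.
Let $\psi\geq0$ be smooth, supported in $|\xi-e|<1/4$, and equal to $1$ near $e$.
For $y\in B'$ and $t\geq0$, the kernel $k_t(x-y)$ and its derivatives are negligible on $|x|\leq1$, by non-stationary phase.
By the energy estimates, for $0\leq t\leq\lambda$ it differs from an exact solution with the same Cauchy data by a negligible function supported in $|x|\leq t+1$.
So these kernels and their superpositions may be used in \eqref{green}, with negligible errors.

Take a nonzero $\chi_1\in C_c^\infty(B')$, $\chi_1\geq0$, and $v=U(t)\psi(D/\lambda)(\chi_1e^{i\lambda x_1})$.
Up to a translation and a modulation, $v(t)$ has the Fourier transform
\[
	e^{-it(|\lambda e+\eta|-\lambda-\eta_1)}\psi(e+\eta/\lambda)\widehat\chi_1(\eta).
\]
This family is bounded in the Schwartz class for $0\leq t\leq\lambda$, whence $H_\lambda(v)\lesssim\lambda$.
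The state $\f=(0,cR\lambda^{-s}\chi_1\cos\lambda x_1)$ has norm at most $R$ for small $c$, and $|\langle\f,v\rangle|\gtrsim R\lambda^{-s}$.
Thus $T(\f)\geq\lambda$ if $\lambda$ is a small multiple of $R^{1/(1+s)}$.

Suppose now that $L$ exists. For $y\in B'\cap\lambda^{-1}\Z^3$ put
\[
	\f_y=(0,\chi_0(\lambda(x-y))),\qquad v_y=\lambda^{-3}k_t(x-y),
\]
where the support of $\chi_0$ is so small that $|\langle\f_y,v_y\rangle|\gtrsim\lambda^{-3}$.
Since $\|\sum\pm\f_y\|_s\lesssim\lambda^s$ for all signs, we have $\sum|L\f_y|\lesssim\lambda^s$ almost everywhere.
Summing the absolute values in \eqref{green} over $y$ and using \eqref{kernel}, we get
\[
	1\lesssim\lambda^s\int_0^T\!\!\int\max_y|v_y|\,dx\,dt\lesssim\lambda^{s-1}\log\lambda.
\]
This is false for large $\lambda$.
\end{proof}

\section{Control in the cut-off form}\label{cutoff}

Denote by $e^{tA}$ the phase flow of \eqref{wave} with $u=0$, and by $e^{tA_0}$ the Euclidean one.
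We use Vainberg's theorem on local decay in a nontrapping medium~\cite[Ch.~X]{Va}.
There are $t_0,c>0$ such that for all states supported in $|x|\leq2$
\begin{equation}\label{decay}
	\|e^{tA}\f\|_{C^5\times C^5(|x|\leq2)}\lesssim e^{-c|t|}\|\f\|_{H^1\times L^2},\qquad |t|\geq t_0.
\end{equation}

Fix $\chi\in C_c^\infty(|x|<2)$ equal to $1$ near the closed unit ball.
Let $f$ be the uncontrolled motion from $\f$, and put $\tilde f=(1-\chi)f$, $G=-[\Delta,\chi]f$.
Suppose that a smooth function $\beta(t)$ equals $1$ near $0$ and vanishes near $T$.
Then $\chi f+\beta\tilde f$ is the motion under the load
\begin{equation}\label{load}
	u^\sharp=(1-\beta)G+2\beta'\tilde f_t+\beta''\tilde f,
\end{equation}
which therefore moves $\f$ to $\chi e^{TA}\f$.
For smooth states this is enough, by Russell's argument~\cite{Ru}.

\begin{lemma}\label{russell}
	There is $T_1$ such that every $\f\in\mathcal H=H^3(\R^3)\times H^2(\R^3)$ is stopped at time $2T_1$ by a load with $\|u\|_\infty\lesssim\|\f\|_{\mathcal H}$.
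\end{lemma}

\begin{proof}
By \eqref{decay}, for large $T_1$ the operators $\Lambda_\pm=\chi e^{\pm T_1A}$ have norm at most $1/2$ on the subspace $\mathcal H_0\subset\mathcal H$ of states supported in $|x|\leq2$.
For $T=T_1$ the load \eqref{load} is $O(\|\f\|_{\mathcal H})$ by the Sobolev embedding, and it brings any state into $\mathcal H_0$.
Let $\mathfrak h\in\mathcal H_0$. We can move $\mathfrak h$ to $\Lambda_+\mathfrak h$ and, reversing time, $\Lambda_-\Lambda_+\mathfrak h$ to $\Lambda_+\mathfrak h$.
The difference of the two loads stops $(1-\Lambda_-\Lambda_+)\mathfrak h$, and $1-\Lambda_-\Lambda_+$ is invertible on $\mathcal H_0$.
\end{proof}

Now let $\|\f\|_s\leq1$. We isolate the unbounded part of \eqref{load}.
Let $w$ be the Euclidean wave with Cauchy data $e^{-t_0A_0}(1-\chi)e^{t_0A}\f$. These data are supported in a fixed ball.
The function $\tilde f-w$ has zero Cauchy data at $t_0$ and solves the Euclidean equation with the force $-G$.
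Duhamel's formula, \eqref{decay}, and the decay $O(1/t)$ of smooth Euclidean waves give
\begin{equation}\label{rest}
	|\tilde f-w|+|\tilde f_t-w_t|\lesssim\int_{t_0}^te^{-ct'}\langle t-t'\rangle^{-1}dt'\lesssim1/t,\qquad t\geq t_0.
\end{equation}

An \emph{elementary wave} of frequency $\lambda$ is a function
\[
	w_\lambda=U(t)\psi(D/\lambda)\F a,\qquad
	\F a(y)=\iint e^{i(\phi(y,\eta)-x\cdot\eta)}c(y,\eta)a(x)\,dx\,d\eta,
\]
with the following data.
\begin{itemize}
	\item The function $a$ is supported in a fixed ball, and $|a|\leq1$.
	\item The smooth functions $\psi,\phi$ come from a fixed finite list. The support of $\psi$ lies in $1/2\leq|\xi|\leq2$. The phase $\phi$ is homogeneous of degree one in $\eta$, and $\det\phi_{y\eta}\neq0$.
	\item The symbol $c$ has order zero uniformly in $\lambda$. On its support $|\eta|\sim\lambda$, and $(y,\eta/|\eta|)$ lies in a fixed compact subset of a small open set $V\subset\R^3\times S^2$.
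\end{itemize}
We put $n=\nabla_y\phi/|\nabla_y\phi|$ and take $V$ so small that $(y,\eta)\mapsto(y,n)$ is bi-Lipschitz on $V$.
The operators $\F$ are uniformly bounded on $L^2$.

Each of the functions $w$, $w_t$ has the form
\begin{equation}\label{expansion}
	\re\sum_\lambda\lambda^{-s}\sum_{j\leq C}w_{\lambda,j}+O(1/t),
\end{equation}
where $\lambda$ runs over the large powers of $2$ and the $w_{\lambda,j}$ are elementary.
Indeed,
\[
	w=\re U(t)(w(0)+i|D|^{-1}w_t(0)),\qquad w_t=\re U(t)(w_t(0)-i|D|w(0)).
\]
The function $w(0)$ is obtained from $f_0,f_1$ by Fourier integral operators of orders $0,-1$, and $w_t(0)$ by operators of orders $1,0$. All are associated with canonical graphs.
After a microlocal partition of unity and a choice of local coordinates $x$ for the initial state, their phases have the form $\phi-x\cdot\eta$; see~\cite[\S\S25.3, 29.1]{Ho}.
Up to a negligible Schwartz function, output frequencies $\sim\lambda$ come from $|\eta|\sim\lambda$.
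The corresponding Littlewood--Paley parts of the localized $f_0,f_1$ are $O(\lambda^{-1-s})$ and $O(\lambda^{-s})$, and they are negligible outside a fixed ball.
The errors and the low frequencies form a wave with Schwartz data, which is $O(1/t)$.

Fix $\psi_1\in C_c^\infty(0,\infty)$ equal to $1$ on $[1/20,20]$, and $\psi_2\in C_c^\infty(\R)$ equal to $1$ on $[-20,20]$.
Let $\Psi_{e,\alpha}$ be the Fourier multiplier with the symbol $\psi_1(e\cdot\xi/\lambda)\psi_2(|\xi_\perp|/\alpha\lambda)$.
The next lemma records where a wave packet comes from. It is a form of the estimates in~\cite{SSS,Sm}.

\begin{lemma}\label{plates}
	Let $\lambda^\eps\leq K\leq\lambda^{1/10}$ and $\Psi_e=\Psi_{e,K\lambda^{-1/2}}$.
	There are open sets $\Pi(y,e)\subset\R^3$, empty for $|y|$ greater than a constant $r_0$, such that:
	\begin{itemize}
		\item[(a)] if $a$ vanishes on $\Pi(y,e)$, then $|\Psi_e\F a(y)|\lesssim\lambda^{-M}\langle y\rangle^{-M}$;
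		\item[(b)] for $\lambda^{-1/2}\leq r\leq1$, the union of the $\Pi(y,e)$ over any set
		\begin{equation}\label{ball}
			|e-e_0|\leq r,\qquad|y-y_0|\leq r,\qquad|e_0\cdot(y-y_0)|\leq r^2
		\end{equation}
		has measure $O(K^8r^4)$.
	\end{itemize}
\end{lemma}

\begin{proof}
Put $\varrho=K^2\lambda^{-1/2}$. Let $\Pi(y,e)$ be the set of $x$ for which there is $\eta$ with $(y,\eta)\in V$ and
\[
	|n(y,\eta)-e|<\varrho,\qquad|x-\nabla_\eta\phi(y,\eta)|<\varrho,\qquad|x\cdot\eta-\phi(y,\eta)|<\varrho^2.
\]

(b) Let $(x,y,\eta)$ and $(x',y',\eta')$ be two such triples over the set \eqref{ball}, and put $r'=K^2r\geq\varrho$.
By the bi-Lipschitz property they are at distance $O(r')$.
The function $x\cdot\eta-\phi$ is $O(r'^2)$ at both, and its differential is
\[
	\eta\cdot dx-\nabla_y\phi\cdot dy+(x-\nabla_\eta\phi)\cdot d\eta.
\]
On the increment the last two terms are $O(r'^2)$, so $\eta\cdot(x'-x)=O(r'^2)$.
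Hence the union lies in a box with sides $O(r')$, $O(r')$, $O(r'^2)$.

(a) Split $c=\sum c_j$ by a smooth partition into $O(\lambda)$ cones of aperture $\lambda^{-1/2}$, with unit axes $\eta_j$.
The kernel of $\Psi_e$ at $y-y'$ is negligible and rapidly decreasing outside the plate $|(y-y')_\perp|\leq\lambda^{-1/2}$, $|e\cdot(y-y')|\leq K/\lambda$.
So only the terms with $(y,\eta_j)\in V$ matter, and we may insert a smooth cut-off to $|y'-y|\lesssim\lambda^{-1/2}$.

If $|n(y,\eta_j)-e|\geq\varrho$, then on the support of $c_j$ the frequency $\nabla_y\phi$ is at distance $\gtrsim K^2\lambda^{1/2}$ from the support of the symbol of $\Psi_e$.
Integration by parts in $y'$ shows that this term is negligible.
For the remaining $j$, integration by parts in $\eta$ as in~\cite{SSS} bounds the kernel of the $j$th part of $\F$ by
\[
	C\lambda^2\left(1+\lambda|x\cdot\eta_j-\phi(y',\eta_j)|+\lambda^{1/2}|x-\nabla_\eta\phi(y',\eta_j)|\right)^{-M}.
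\]
For $y'$ in the plate, replacing $y'$ by $y$ changes $\phi$ by $O(K^2/\lambda)$ and $\nabla_\eta\phi$ by $O(\lambda^{-1/2})$.
Hence the bound is negligible for $x\notin\Pi(y,e)$.
\end{proof}

At time $t$, the frequencies below $t$ need no correction.

\begin{lemma}\label{low}
	An elementary wave satisfies $|w_\lambda(x,t)|\lesssim\lambda^{1+\eps}/t$ for $t\geq\lambda/2$.
\end{lemma}

\begin{proof}
Put $K=\lambda^{\eps/5}$ with small $\eps$, and write $x=|x|e$.
The kernel of $\Psi_e$ has $L^2$ norm $O(K\lambda)$, and $|\Pi(y,e)|\lesssim K^8\lambda^{-2}$.
So Lemma~\ref{plates} gives $|\Psi_e\F a(y)|\lesssim K^5\langle y\rangle^{-M}$.
By \eqref{kernel}, the contribution of $\Psi_e\F a$ to $w_\lambda(x,t)$ is $O(K^5\lambda/t)$.

On the support of the symbol of $\psi(D/\lambda)(1-\Psi_e)$ we have $\bigl|x-y-t\xi/|\xi|\bigr|\gtrsim t\lambda^{-1/2}$ for all $y$ in the support of $\F a$.
Each integration by parts in $\xi$ then gains a factor $1/t$, so the rest is $O(t^{-M})$.
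\end{proof}

\section{A weighted inequality}

In this section $m\geq10$ is a fixed integer and $K$ is large.
Constants may depend on $m$.
We write $X\lessapprox Y$ if $X\leq C_\eps K^\eps Y$ for every $\eps>0$.

Let $\sigma$ be a continuous weight on $\R^3$ or $\R^4$ with $K^{-12m}\leq\sigma\lesssim1$.
For a symmetric convex body $S$, with norm $\|\cdot\|_S$ and polar $S^\circ$, put
\[
	\sigma_S(z)=\inf_{z+S}\sigma.
\]
We call $\sigma$ \emph{regular for $S$} if the mean of $\sigma^{1/3}$ over $z+bS$ is $\lessapprox\sigma_{bS}(z)^{1/3}$ for all $z$ and $1\leq b\leq K$.

\begin{lemma}\label{regular}
	Let $\sigma$ be regular for $S$. Then:
	\begin{itemize}
		\item[(a)] $\sigma_S(z)\lessapprox(1+\|z-z'\|_S)^{12m}\sigma_S(z')$;
		\item[(b)] the set $\{\sigma>L\sigma_S\}$ has density $\lessapprox L^{-1/3}$ in every translate of $S$;
		\item[(c)] $\int|G|^2/\sigma_S\lessapprox\int|G|^2/\sigma$ if $G\in L^2$ has spectrum in a translate of $CS^\circ$.
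	\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $b=1+\|z-z'\|_S$.
For $b\leq K$ compare the means over $z+S\subset z'+bS$.
For $b>K$ use the bounds on $\sigma$.

(b) On $z_0+S$ we have $\sigma_S\geq\sigma_{2S}(z_0)$. Apply Chebyshev's inequality on $z_0+2S$.

(c) We have $G=\Phi*G$ with $|\Phi(z)|\lesssim|S|^{-1}(1+\|z\|_S)^{-M}$, hence $|G|^2\lesssim|\Phi|*|G|^2$.
By (a) and (b),
\[
	\int_{\sigma>L\sigma_S}|G|^2/\sigma_S\lessapprox L^{-1/3}\int|G|^2/\sigma_S.
\]
For $L=K^\eps$ and large $K$ this is less than half of the whole integral. The rest is at most $L\int|G|^2/\sigma$.
\end{proof}

Consider $\R^2\times\R$ with coordinates $(y,t)$.
Fix a smooth partition of unity $\sum_{j\in\Z^2/4}\psi_0(\eta-j)=1$, with $\psi_0\geq0$ supported in $|\eta|\leq1/2$.
For $p\in(4K)^{-1}\Z^2$, $|p|\leq2$, put
\[
	G_p=\psi_0(K(D_y-p))G,\qquad S_p=\{|y-tp|\leq K,\ |t|\leq K^2\}.
\]
Every $S_p$ contains the ball $B$ of radius $K/3$.

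\begin{lemma}\label{step}
	Let $\sigma$ be regular for $B$ and for all $S_p$.
	If $G\in L^2$ has spectrum in $\{|\eta|\leq1,\ |\tau+|\eta|^2/2|\lesssim K^{-2}\}$, then
	\[
		\sum_p\int|G_p|^2/\sigma\lessapprox\int|G|^2/\sigma.
	\]
\end{lemma}

\begin{proof}
We use \cite[Theorem~1.2]{CIW} in dimension three.
For the surface measure $d\Sigma$ on a fixed compact piece of the paraboloid, a ball $B_*$ of radius $K^2$, and a set $X$, it gives
\[
	\int_{B_*\cap X}|\widehat{h\,d\Sigma}|^2\lessapprox\sup_{\mathcal T}|X\cap\mathcal T|^{1/2}\int|h|^2d\Sigma,
\]
where $\mathcal T$ runs over the tubes of radius $K$ and length $K^2$.
Take $X=\{\sigma>K^{12\eps}\sigma_B\}$. By Lemma~\ref{regular}(b), $|X\cap\mathcal T|\lessapprox K^{4-4\eps}$.
It follows that
\begin{equation}\label{holes}
	\int_X|H|^2\lessapprox K^{-2\eps}\int|H|^2
\end{equation}
for every $H$ with spectrum in the $O(K^{-2})$-neighbourhood of this piece of the paraboloid.
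To see this, localize $H$ to balls $B_*$ by cut-offs with spectrum of radius $K^{-2}$. Then foliate the neighbourhood by translates of the paraboloid and apply the Cauchy--Schwarz inequality.

It suffices to bound $\mathcal E=\sum_p\int|G_p|^2/\sigma_{S_p}$.
Parseval's identity on squares of side $8\pi K$ gives
\[
	\sum_p|G_p(y,t)|^2\lesssim\int|G(y-y',t)|^2K^{-2}\langle y'/K\rangle^{-M}dy'.
\]
The spectrum of $G_p$ lies in a translate of $CS_p^\circ$.
By Lemma~\ref{regular}(c) for $S_p$ and Lemma~\ref{regular}(a) for $B$,
\begin{equation}\label{absorb}
	\mathcal E\lessapprox\int|G|^2/\sigma_B\leq K^{12\eps}\int|G|^2/\sigma+\int_X|G|^2/\sigma_B.
\end{equation}

Let $\Phi_p$ be the reproducing kernel of $G_p$ from the proof of Lemma~\ref{regular}(c), with spectrum in a translate of $C'S_p^\circ$.
For $l\in\Z$ put
\[
	H_l=\sum_p\Phi_p*\left(G_p\mathbf 1_{\{\sigma_{S_p}\leq K^\eps2^l\}}\right),\qquad Z_l=\{2^{l-1}<\sigma_B\leq2^l\}.
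\]
The spectra of the $\Phi_p$ have bounded overlap, so $\sum_l2^{-l}\|H_l\|_2^2\lesssim K^\eps\mathcal E$.

If $z\in Z_l$, then $\sigma_{S_p}(z)\leq2^l$.
By Lemma~\ref{regular}(a), the points $z'$ with $\sigma_{S_p}(z')>K^\eps2^l$ satisfy $\|z-z'\|_{S_p}\gtrsim K^{\eps/24m}$.
Hence $\|G-H_l\|_{L^2(Z_l)}\lesssim K^{-M}\|G\|_2$.
Also $\|G\|_2^2\lesssim\mathcal E$, and $Z_l$ is empty unless $K^{-12m}\leq2^l\lesssim1$.
Applying \eqref{holes} to each $H_l$, we get
\[
	\int_X|G|^2/\sigma_B\lesssim\sum_l2^{-l}\int_X|H_l|^2+K^{-1}\mathcal E\lessapprox K^{-\eps}\mathcal E.
\]
For large $K$ this term is absorbed by the left side of \eqref{absorb}.
\end{proof}

We now construct regular weights in $\R^4$.
Call $W\geq0$ \emph{slow} if $W(z)\leq e^{|z-z'|/K^4}W(z')$ for all $z,z'$.
Let $\mathcal MW(z)$ be the supremum of the means of $W$ over the segments with centre $z$ and length at most $K^{3m}$ of two kinds.
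The first kind have a light direction $(e,1)$, $|e|=1$.
The second kind are parallel to the $(x_1,x_3)$-plane or to the $(x_2,x_3)$-plane.
The operator $\mathcal M$ is sublinear and preserves slowness.

\begin{lemma}\label{maximal}
	Estimate \eqref{LS} implies $\|\mathcal MW\|_3\lessapprox\|W\|_3$ for slow $W$.
\end{lemma}

\begin{proof}
By slowness, a segment may be replaced by its unit neighbourhood, and only $O(\log K)$ dyadic lengths $r\gg1$ need to be considered.
For the second kind use C\'ordoba's theorem~\cite{Co}: the planar maximal operator over all $1\times r$ rectangles has $L^2$ norm $O(\log r)$. Interpolate it with the $L^\infty$ bound.

For light directions we repeat a standard argument, cf.~\cite{Wo}.
Take points $x_j\in r^{-1}\Z^3$, unit vectors $e_j$, numbers $c_j\geq0$, and a Schwartz function $h$ with compact spectrum and $|h|\geq2$ on $|x|\leq3$.
Apply \eqref{LS} to
\[
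	\sum\pm c_j^{1/2}h(r(x-x_j))e^{ir^3e_j\cdot x}.
\]
The evolution of the $j$th term has modulus $c_j^{1/2}(|h(r(x-x_j-te_j))|+O(1/r))$.
This is at least $c_j^{1/2}$ on the tube $\mathcal T_j=\{|x-x_j-te_j|\leq3/r,\ 1\leq t\leq2\}$.
By Khintchine's inequality,
\[
	\int\Bigl(\sum c_j\mathbf 1_{\mathcal T_j}\Bigr)^{3/2}\lesssim r^{\eps-3}\sum c_j^{3/2}.
\]
Duality and dilation by $r$ give
\[
	\int\sup_e\Bigl(\frac1r\int_r^{2r}W(x+te,t_*+t)\,dt\Bigr)^3dx\lesssim r^{\eps-1}\int_r^{2r}\!\!\int W(x,t_*+t)^3dx\,dt.
\]
It remains to integrate in $t_*$, sum over dyadic $r$, and reverse time.
\end{proof}

\begin{theorem}\label{weight}
	Assume \eqref{LS}. Let $F$ be a Schwartz function on $\R^4$ with $\|F\|_1=1$ and spectrum in
	\[
		\{|\xi-e_0|\leq K^{-2},\ |\tau+|\xi||\lesssim K^{-2m}\},\qquad|e_0|=1.
	\]
	Then there are a continuous weight $0<\sigma\lesssim1$, unit vectors $e_\nu$, and a decomposition $F=\sum F_\nu$ with the following properties.
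	Each cap of radius $K^{-m}$ contains $O(1)$ of the $e_\nu$.
	The spectrum of $F_\nu$ lies in that of $F$ and within distance $K^{-m}$ of the ray $\R_+e_\nu$. Finally,
	\begin{equation}\label{weighted}
		\int_{|z|\leq K^{3m}}\sigma\lesssim K^{16},\qquad\sum_\nu\int|F_\nu|^2/\sigma_{K^4P_\nu}\lesssim K^{49},
	\end{equation}
	where $P_\nu=\{|t|\leq K^{2m},\ |x_\perp|\leq K^m,\ |e_\nu\cdot x-t|\leq1\}$.
\end{theorem}

\begin{proof}
We may assume that $e_0=(0,0,1)$. The function
\[
	W_0(z)=\sup_{z'}e^{-|z-z'|/K^4}|F(z')|^{1/3}
\]
is slow. Since $F$ has bounded spectrum, the sum of its suprema over unit cubes is $O(1)$, so $\int W_0^3\lesssim K^{16}$.
Let $N\lessapprox1$, $N\geq1$, be the constant in Lemma~\ref{maximal}. Following~\cite{RdF}, put
\[
	W=K^{-4m}+\sum_{j\geq0}(2N)^{-j}\mathcal M^jW_0,\qquad\sigma=W^3.
\]
Then $W$ is slow, $\mathcal MW\leq2NW$, and $\sigma\geq|F|$.
The sum of the series has $L^3$ norm at most $2\|W_0\|_3$. This gives the first bound in \eqref{weighted} and, by slowness, $\sigma\lesssim1$.

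\emph{Regularity.}
For $e$ near $e_0$, the plane $e^\perp$ is spanned by two almost orthogonal vectors lying in the two coordinate planes above.
Consider a cylinder
\begin{equation}\label{cylinder}
	S=\{(y+te',t):\ y\in e^\perp,\ |y|\leq r_1,\ |t|\leq r_2\},
\end{equation}
where $r_1,r_2\lesssim K^{2m+4}$ and $r_2\bigl||e'|-1\bigr|\lesssim K^4$.
Its axis is within $O(K^4)$ of a light segment.
Slowness and three applications of $\mathcal MW\leq2NW$ show that the mean of $W$ over $z+S$ is $\lessapprox W(z)$.
Since $z+S\subset z'+2S$ for $z'\in z+S$, we may replace $W(z)$ by the infimum over $z+S$.
By slowness the same holds when $S$ is thickened by $O(K^4)$ in the direction $(e,0)$.

\emph{One step.}
Let $\rho=K^{-j}$, $1\leq j<m$.
Suppose that the spectrum of $F'$ lies in that of $F$, and within $\rho$ of the ray $\R_+e$, where $|e|=1$ and $e$ is near $e_0$.
Restrict $F'$ and $\sigma$ to a characteristic hyperplane $e\cdot x-t=\zeta$, parametrized by
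\[
	(y,t)\mapsto\left(y/\rho+(\zeta+t/\rho^2)e,\ t/\rho^2\right),\qquad y\in e^\perp.
\]
A frequency $(\xi,\tau)$ becomes $(\eta,\tau')$, where $\eta=\xi_\perp/\rho$ and
\[
	\tau'=\frac{\tau+e\cdot\xi}{\rho^2}=-\frac{|\eta|^2}{|\xi|+e\cdot\xi}+O(K^{-2})=-\frac{|\eta|^2}2+O(K^{-2}).
\]
For $b\leq K$ the image of $bS_p$ is a cylinder \eqref{cylinder} with $e'=e+\rho p$ and $r_2\bigl||e'|-1\bigr|\leq2K^3$.
The image of $bB$ is inscribed in a cylinder with $e'=e$.
So the restricted weight is regular for $B$ and all $S_p$.
We apply Lemma~\ref{step} and integrate in $\zeta$ to get
\[
	\sum_p\int|F'_p|^2/\sigma\lessapprox\int|F'|^2/\sigma,\qquad F'_p=\psi_0(K(D_\perp/\rho-p))F'.
\]
On the spectrum of $F'_p$ we have
\[
	|\xi-(e\cdot\xi)(e+\rho p)|\leq\rho/2K+4\rho/K^2\leq\rho/K.
\]
Thus $F'_p$ satisfies the assumption of the next step, with the direction of $e+\rho p$.
These directions are $c\rho/K$-separated and lie within $2\rho$ of $e$.
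So the overlap of the directions, measured at the current scale, grows by a bounded factor at each step.

\emph{Conclusion.}
Starting from $F$ and $e_0$, after $m-1$ steps we obtain the $F_\nu$, with
\[
	\sum_\nu\int|F_\nu|^2/\sigma\lessapprox\int|F|^2/\sigma\leq1.
\]
The spectrum of $F_\nu$ lies in $CP_\nu^\circ$, and the sets $bP_\nu$, $1\leq b\leq K^4$, are thickened cylinders \eqref{cylinder}.
So Lemma~\ref{regular}(c) allows us to replace $\sigma$ by $\sigma_{P_\nu}$ on the left.
Comparing the means of $W$ over $z+P_\nu$ and $z+K^4P_\nu$, we get $\sigma_{P_\nu}\lessapprox K^{48}\sigma_{K^4P_\nu}$.
\end{proof}

\section{Existence of the bounded control}

Let $T$ be large and $\lambda\geq T$. Put
\[
	\delta=(\lambda T)^{-1/2}\leq1/T,\qquad K=(\lambda T)^{1/(2m+1)}\leq\lambda^{1/10}.
\]
With a ray $\gamma=(y,e)$ we associate the set $\Pi(\gamma)$ of Lemma~\ref{plates} and the plank
\[
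	Q(\gamma)=\{(x,t):\ |t|\leq T,\ |(x-y)_\perp|\leq T\delta,\ |e\cdot(x-y)-t|\leq T\delta^2\}.
\]
The next lemma says that, up to a power of $K$, no compression is stronger than the one used in Theorem~\ref{negative}.

\begin{lemma}\label{compression}
	Let $E\subset\R^4$ be measurable, and let $Y$ be the union of the $\Pi(\gamma)$ over the rays with $Q(\gamma)\subset E$. Then
	\[
		T|Y|\lesssim K^8(\lambda/T)^{1/2}\,|E\cap\{|z|\leq CT\}|.
	\]
\end{lemma}

\begin{proof}
Only rays with $|y|\leq r_0$ matter. Their planks lie in $|z|\leq CT$, and on them $|x/t-e|\lesssim1/T$ for $t\geq T/2$.
Divide the directions into cells of diameter $\sim1/T$.
For each cell take the union of the parts $t\geq T/2$ of its planks. These unions have bounded overlap.
So we may assume that all directions lie in one cell, and that $E$ is the corresponding union.

The open set $Y$ is a union of countably many $\Pi(\gamma)$.
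Assign to each point the first ray whose set contains it, and let $\mu$ be the image of the Lebesgue measure on $Y$.
Let $\delta\leq\theta\leq2/T$.
A set of rays
\begin{equation}\label{long}
	|e-e_0|\leq\theta,\qquad|y-y_0|\leq T\theta,\qquad|e_0\cdot(y-y_0)|\leq T\theta^2
\end{equation}
is covered by $O(T)$ sets \eqref{ball} with $r=T^{1/2}\theta$.
Hence its $\mu$-measure is $O(K^8T^3\theta^4)$.

Define the linear map
\[
	\ell_{e,\theta}(x,t)=\left(\frac tT,\ \frac{x_\perp}{T\theta},\ \frac{e\cdot x-t}{T\theta^2}\right).
\]
Its modulus changes by a bounded factor when $e$ moves by $O(\theta)$.
Take a radial Schwartz function $h\geq0$ on $\R^4$, with spectrum in the unit ball and $h\geq1$ on the ball of radius $2$. Put
\[
	h_\gamma=T^{-3}\delta^{-4}h(\ell_{e,\delta}(x-y,t)),\qquad\mathcal N=\int h_\gamma\,d\mu(\gamma).
\]
Then $T|Y|\lesssim\int_E\mathcal N\leq|E|^{1/2}\|\mathcal N\|_2$.
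Since $(T\delta)^{-1}=(\lambda/T)^{1/2}$, it suffices to prove that
\begin{equation}\label{L2}
	\|\mathcal N\|_2^2\lesssim K^8|Y|/\delta.
\end{equation}

Let $q_{e,\theta}$ be the multiplier $q(T\theta\xi_\perp,T\theta^2e\cdot\xi)$, where $q\in C_c^\infty$ is radial and equals $1$ on the unit ball.
Let $\theta$ run over $\delta,2\delta,\dots,\theta_*$, where $1/T\leq\theta_*<2/T$.
Then $h_\gamma=\sum_\theta h_{\gamma,\theta}$, where
\[
	h_{\gamma,\theta}=(q_{e,\theta}-q_{e,2\theta})h_\gamma\quad(\theta<\theta_*),\qquad h_{\gamma,\theta_*}=q_{e,\theta_*}h_\gamma.
\]
These functions satisfy $|h_{\gamma,\theta}|\lesssim T^{-3}\theta^{-4}\langle\ell_{e,\theta}(x-y,t)\rangle^{-M}$.
Divide the directions into cells $\kappa$ of diameter $\sim\theta$, and put $\mathcal N_{\theta,\kappa}=\int_{e\in\kappa}h_{\gamma,\theta}\,d\mu$.
The bound for the sets \eqref{long} gives $\|\mathcal N_{\theta,\kappa}\|_\infty\lesssim K^8$. Also $\sum_\kappa\|\mathcal N_{\theta,\kappa}\|_1\lesssim T|Y|$.

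We claim that a given $(\xi,\tau)$ lies in the spectra of $O(1/T\theta)$ of the $\mathcal N_{\theta,\kappa}$.
For $\theta=\theta_*$ there are only $O(1)$ cells.
For $\theta<\theta_*$, on the spectrum of $h_{\gamma,\theta}$ we have $|\tau+e\cdot\xi|\leq1/T$ and $|\xi_\perp|\lesssim1/T\theta$, and one of two cases occurs.
\begin{itemize}
	\item $|e\cdot\xi|\gtrsim1/T\theta^2$. Then $e$ is within $O(\theta)$ of $\pm\xi/|\xi|$.
	\item $|\xi_\perp|\gtrsim1/T\theta$. Then the angle $\alpha$ between $e$ and $\xi$ satisfies $|\xi|\cos\alpha=-\tau+O(1/T)$ and $|\xi|\sin\alpha\gtrsim1/T\theta$. This confines $\alpha$ to an interval of length $O(\theta)$.
\end{itemize}
In both cases $e$ lies within $O(\theta)$ of a circle, possibly degenerate, and in a set of diameter $O(1/T)$. The claim follows.

By Plancherel's theorem, $\|\sum_\kappa\mathcal N_{\theta,\kappa}\|_2^2\lesssim K^8|Y|/\theta$.
Summing the norms over $\theta$, we obtain \eqref{L2}.
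\end{proof}

\begin{theorem}\label{replace}
	Assume \eqref{LS}.
	Fix $b\in C_c^\infty(0,1)$ and $\tilde b\in C_c^\infty(\R^3\times(0,1))$, both real.
	For large $T$ and every elementary wave $w_\lambda$ with $\lambda\geq T$ there is a function $u_\lambda$ such that
	\[
		\|u_\lambda\|_\infty\lesssim\lambda^\eps(\lambda/T)^{1/4},
	\]
	and the force $\tilde b(z/T)(u_\lambda-b(t/T)w_\lambda)$, applied to the Euclidean medium at rest, produces at time $T$ a state which is negligible in $\mathcal H$.
\end{theorem}

\begin{proof}
Write $b$ for $b(t/T)$. We first show that
\begin{equation}\label{dual}
	\Bigl|\int F\,\overline{bw_\lambda}\Bigr|\lesssim K^{43}(\lambda/T)^{1/4}\|F\|_1
\end{equation}
for every Schwartz function $F$ with spectrum in
\[
	\Gamma=\{\lambda/5\leq|\xi|\leq5\lambda,\ |\tau+|\xi||\leq K/T\}.
\]
By a smooth partition into $O(K^6)$ parts, we may assume that $|\xi-\xi_0|\leq K^{-2}|\xi_0|$ on the spectrum, where $|\xi_0|\sim\lambda$, and that $\|F\|_1=1$.
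We apply Theorem~\ref{weight} to $|\xi_0|^{-4}F(z/|\xi_0|)$ and scale back.
The set $|\xi_0|^{-1}K^4P_\nu$ contains $K^2Q(0,e_\nu)$.
Thus we get a weight $\sigma\lesssim\lambda^4$ with
\[
	\int_{|z|\leq CT}\sigma\lesssim K^{16},\qquad\sum_\nu\int|F_\nu|^2/\sigma_\nu\lesssim K^{49},\qquad\sigma_\nu=\sigma_{K^2Q(0,e_\nu)}.
\]
The multiplier $\Psi^\nu=\Psi_{e_\nu,K^{-m}}$ fixes $F_\nu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
	\Bigl|\int F\,\overline{bw_\lambda}\Bigr|^2\lesssim K^{49}\int_0^{C\lambda^4}\sum_\nu\int_{\{\sigma_\nu>\alpha,\ 0<t<T\}}|\Psi^\nu w_\lambda|^2\,dz\,d\alpha.
\end{equation}

Fix $\alpha$, and let $Y$ correspond to $E=\{\sigma>\alpha\}$ in Lemma~\ref{compression}.
Since $K^{-m}\leq K^{1/2}\lambda^{-1/2}$, we have
\[
	\Psi^\nu w_\lambda=\left[U(t)\psi(D/\lambda)\Psi^\nu\right]\Psi_{e_\nu}\F a.
\]
In the variables $(e_\nu\cdot\xi/\lambda,\ K^m\xi_\perp/\lambda)$, all derivatives of $t(|\xi|-e_\nu\cdot\xi)$ are $O(K)$ on the support of the symbol in brackets.
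So the part of its kernel with $(x-y,t)\notin K^{3/2}Q(0,e_\nu)$ is negligible in $L^1$.
If $(x-y,t)\in K^{3/2}Q(0,e_\nu)$ and $\sigma_\nu(x,t)>\alpha$, then
\[
	Q(y,e_\nu)\subset(x,t)+K^2Q(0,e_\nu)\subset E,
\]
and therefore $\Pi(y,e_\nu)\subset Y$.

By Lemma~\ref{plates}(a), we may now replace $a$ by $a\mathbf 1_Y$ in the inner integrals of \eqref{CS}, with a negligible error.
The symbols of the $\Psi^\nu$ have bounded overlap, so the sum over $\nu$ becomes $O(T|Y|)$.
Lemma~\ref{compression} and integration in $\alpha$ bound \eqref{CS} by $O(K^{49+8+16}(\lambda/T)^{1/2})$.
Taking the square root and summing over the $O(K^6)$ parts, we obtain \eqref{dual}.
We choose $m$ so large that $K^{43}\leq\lambda^\eps$.

By the Hahn--Banach theorem there is $u^0$ with $\|u^0\|_\infty\lesssim\lambda^\eps(\lambda/T)^{1/4}$ such that the Fourier transform of $u^0-bw_\lambda$ vanishes in the interior of $\Gamma$.
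Let $\Xi$ be the multiplier $\psi_3(|\xi|/\lambda)\psi_4((\tau+|\xi|)/\lambda)$.
Here $\psi_3\in C_c^\infty(1/4,4)$ equals $1$ on $[1/2,2]$, and $\psi_4\in C_c^\infty(-1/8,1/8)$ equals $1$ near $0$.
Put $u_\lambda=\Xi u^0$. The operator $\Xi$ is uniformly bounded on $L^\infty$, so $u_\lambda$ has the required size.

The function $\Xi(bw_\lambda)-bw_\lambda=(\psi_4(D_t/\lambda)b-b)w_\lambda$ is negligible with all derivatives.
The function $\Xi(u^0-bw_\lambda)$ is bounded by a power of $\lambda$.
Its spectrum lies in a ball of radius $O(\lambda)$ about the origin, at distance $\gtrsim K/T$ from the cone $|\tau|=|\xi|$.
After multiplication by $\tilde b(z/T)$, its Fourier transform on this cone is therefore $O(\lambda^{-M}\langle\xi\rangle^{-M})$.
By Duhamel's formula the state at time $T$ is determined by this restriction, and it is negligible in $\mathcal H$.
\end{proof}

\section{Asymptotics of the minimum time}

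We can now prove the main result.

\begin{theorem}\label{main}
	Let $\g$ be a smooth nontrapping metric on $\R^3$, Euclidean in $\omega=\{|x|>1\}$.
	\begin{itemize}
		\item[(a)] Let $1/4<s<1$, and assume the local smoothing estimate \eqref{LS} of~\cite{OAI}.
		For every $\eps>0$ and all large $T$, every $\f\in X_s$ is stopped at time $T$ by a load with
		\begin{equation}\label{cost}
			\|u\|_\infty\leq C_\eps T^{-1-s+\eps}\|\f\|_s.
		\end{equation}
		In particular, every $\f\in X_s$ can be stopped with $|u|\leq1$, and for large $R$
		\[
			cR^{1/(1+s)}\leq T_s(R)\leq C_\eps R^{1/(1+s)+\eps}.
		\]
		\item[(b)] If $\g$ is not flat and $0<s<1/4$, then $T_s(R)=\infty$ for every $R>0$.
	\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from Theorem~\ref{negative}, and the lower bound in (a) from Theorem~\ref{lower}.
It remains to prove \eqref{cost}, for $\|\f\|_s\leq1$ and $\eps<s-1/4$.

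In \eqref{load} take $\beta(t)=\beta_0(t/T)$, where $\beta_0=1$ for $t\leq0.9$ and $\beta_0=0$ for $t\geq0.95$.
Let $\tilde b$ be smooth, supported in $\{0.85<t<1,\ 1/2<|x|<2\}$, and equal to $1$ on $\{0.9\leq t\leq0.95,\ 0.8\leq|x|\leq1.1\}$.
By Huygens' principle, $w$ is supported in $\bigl||x|-t\bigr|\leq C$.
So \eqref{decay} and \eqref{rest} give
\[
	u^\sharp=\tilde b(z/T)\left(2T^{-1}\beta_0'(t/T)w_t+T^{-2}\beta_0''(t/T)w\right)+O(T^{-2}).
\]
Insert the expansions \eqref{expansion}, which converge in $L^2$.
In the terms with $\lambda>T$, replace the products $\beta_0'w_{\lambda,j}$ and $\beta_0''w_{\lambda,j}$ by the functions given by Theorem~\ref{replace}.
Leave all other terms unchanged.
By Lemma~\ref{low}, the resulting real load $u$ satisfies
\[
	\|u\|_\infty\lesssim T^{-2}+\frac1T\sum_{\lambda\leq T}\frac{\lambda^{1-s+\eps}}T+\frac1T\sum_{\lambda>T}\lambda^{-s+\eps}\Bigl(\frac\lambda T\Bigr)^{1/4}\lesssim T^{-1-s+\eps}.
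\]

The difference $u-u^\sharp$ is supported in $\{t>0.85T,\ |x|>T/2\}$.
The wave it generates does not reach the unit ball before time $T$, so it is the same as in the Euclidean medium.
By Theorem~\ref{replace}, its state at time $T$ is $O(T^{-2})$ in $\mathcal H$.
The load $u^\sharp$ moves $\f$ to $\chi e^{TA}\f$, which is exponentially small in $\mathcal H$.
Hence $u$ moves $\f$ to a state of norm $O(T^{-2})$ in $\mathcal H$.
By Lemma~\ref{russell}, this state is stopped in the additional time $2T_1$ by a load of size $O(T^{-2})$.
\end{proof}

The corrected cut-off control thus attains the optimal order of the worst-case damping time, up to a factor $R^\eps$.
It is an open-loop control, and we do not obtain it in feedback form.
We make no claim for $s=1/4$, or for flat metrics with $s\leq1/4$.

\end{document}
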